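# Lower Bounds for Online Non-Convex Learning with Kernel-Smoothed Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far tuning can improve bandit dual averaging, the kernel-based method of Héliou, Martin, Mertikopoulos and Rahier for online non-convex learning. Its authors gave a regret bound of order $T^{(n+2)/(n+3)}$ in dimension $n$, and conjectured that removing explicit exploration would improve it to $T^{(n+1)/(n+2)}$. We disprove this conjecture. For $n\ge2$, the method without exploration has regret $T^{1-o(1)}$ under every power-law choice of learning rate and smoothing radius, against a fixed loss sequence that changes five times. With exploration, and after correcting the kernel at the boundary, we find the best regret exponent for every smoothing and exploration schedule. Its minimum is exactly $(n+2)/(n+3)$. The results also hold for $n=1$, outside one range of large learning rates.

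## 1. Introduction

The subject of this paper is the following repeated decision problem:

1. In round $t$, a learner draws an action $x_t\in[0,1]^n$ from a density $p_t$.
2. The learner pays $\ell_t(x_t)$ and observes nothing else. The function $\ell_t$ is bounded and Lipschitz, but need not be convex.

The minimax regret has exponent $(n+1)/(n+2)$, which is attained by methods that maintain a finite cover of the domain [9, 10, 14]. Krichene et al. [11] asked whether continuous Hedge could handle bandit feedback without such a cover. Héliou et al. [6] answered with *bandit dual averaging* (BDA), which spreads the importance-weighted observation $\ell_t(x_t)/p_t(x_t)$ over a small ball around $x_t$.

Their bound has the larger exponent $(n+2)/(n+3)$, because they control the variance by mixing in uniform exploration. With finitely many arms and nonnegative losses, this mixing is unnecessary [2]. Accordingly, [6, Section 5] conjectures that BDA reaches the minimax exponent once exploration is removed.

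**Our contributions and related work.** We show that the exploration term is needed, and that its price cannot be reduced.

1. Without exploration, BDA has nearly linear regret.
2. With exploration, the trade-off in [6] between bias, exploration and variance is tight.
3. The dynamic regret of BDA is nearly linear even when the variation of the losses is bounded.

| Loss estimator | Best tuning | Best tuning without exploration |
|---|---|---|
| Importance weights on a cover [2, 9] | $\frac{n+1}{n+2}$ | $\frac{n+1}{n+2}$ |
| Kernel, according to [6] | at most $\frac{n+2}{n+3}$ | $\frac{n+1}{n+2}$ (conjectured) |
| Kernel, this paper | **exactly** $\frac{n+2}{n+3}$ | **exactly** $1$ |

*Table 1: Static regret exponents for $n\ge2$. The last row uses the boundary correction of Section 2.*

The authors of [6] later reached the conjectured static rate with a different method, which maintains an explicit hierarchical partition [7]. That work leaves the kernel method open, and we know of no earlier lower bound for it beyond the minimax one. For finitely many arms, Dani and Hayes [3] showed that an *adaptive* adversary can exploit the variance of Exp3. Our adversary is oblivious, a setting where Exp3 is optimal up to logarithms, so the failures found here are caused by the kernel.

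Our first construction borrows the picture of small residual holes from random sequential adsorption [15]. The second rests on Harris's correlation inequality [5].

## 2. Setup and preliminaries

### 2.1. The model

Let $\mathcal K=[0,1]^n$, with Lebesgue measure $\lambda$ and Euclidean norm $|\cdot|$. Losses are $1$-Lipschitz functions $\ell_t:\mathcal K\to[0,1]$, all fixed before play begins. We write $\mathbb B(x,r)$ for a closed ball, $x^{(1)}$ for the first coordinate of $x$, and $\langle q,f\rangle=\int_{\mathcal K}qf$.

### 2.2. Measures of regret

The worst-case static regret of an algorithm is
$$R_T=\sup_{\ell_1,\dots,\ell_T}\Big\{\mathbb E\sum_{t\le T}\ell_t(x_t)-\min_{x}\sum_{t\le T}\ell_t(x)\Big\}.$$
The dynamic regret uses the smaller benchmark $\sum_t\min_x\ell_t(x)$. The variation of the losses is $V_T=\sum_{t<T}\|\ell_{t+1}-\ell_t\|_\infty$.

### 2.3. Bandit dual averaging

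We study the Hedge variant of [6, Algorithm 2]. With the score $S_t=\sum_{s<t}\hat\ell_s$, it sets
$$q_t=\frac{e^{-\eta_tS_t}}{\int e^{-\eta_tS_t}},\qquad p_t=(1-\varepsilon_t)q_t+\varepsilon_t,\qquad \hat\ell_t(x)=K_t(x_t,x)\frac{\ell_t(x_t)}{p_t(x_t)}.$$
The schedules are $\eta_t\propto t^{-\rho}$, $\delta_t\propto t^{-\mu}$ and $\varepsilon_t\propto t^{-\beta}$, with positive exponents and $\varepsilon_t\le1$. The value $\beta=\infty$ means $\varepsilon_t\equiv0$.

Put $U_t(x)=\mathbb B(x,\delta_t)\cap\mathcal K$. We consider two kernels:
$$\text{original: }K_t(z,x)=\frac{\mathbf 1\{|z-x|\le\delta_t\}}{\lambda(U_t(z))},\qquad\text{corrected: }K_t(z,x)=\frac{\mathbf 1\{|z-x|\le\delta_t\}}{\lambda(U_t(x))}.$$
They agree away from the boundary. The bias estimate in [6, Appendix D] uses the identity $\int K_t(z,x)\,dz=1$. This holds everywhere for the corrected kernel, but fails near the boundary for the original one. We treat both kernels, so that our conclusions do not depend on this slip.

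## 3. Regret lower bounds

### 3.1. Static regret without exploration

Our first result covers all schedules with little or no exploration.

**Theorem 1.** *Suppose that $n\mu+\beta\ge1$, as is the case when $\varepsilon_t\equiv0$. If $n\ge2$, or if $n=1$ and $\rho+\mu\ge1$, then with either kernel*
$$R_T\ge T^{1-o(1)}.$$
*In the remaining case, $R_T\ge T^{\max\{\rho+\mu,\,1-\mu\}-o(1)}$. These bounds are attained by loss sequences that change at most five times.*

The natural tuning for the conjecture is $\rho=\frac{n+1}{n+2}$, $\mu=\frac1{n+2}$. It therefore has nearly linear regret in every dimension.

The proof lowers the density in a region until each sample there excludes a whole ball from further play. Somewhere, a few such balls enclose a tiny hole. The estimator's mean at the hole is still correct, but almost all of it comes from samples that will never be drawn. The hole therefore appears nearly free, whatever its true loss.

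### 3.2. Static regret with exploration

More exploration destroys these holes, but introduces noise of order $T^\alpha$ in the score, where
$$\alpha=\frac{1+n\mu+\beta}{2}.$$

**Theorem 2.** *Suppose that $n\mu+\beta<1$. With the corrected kernel,*
$$R_T\ge T^{\min\{1,\ \max\{\rho,\,1-\mu,\,1-\beta,\,\alpha\}\}-o(1)}.$$
*With the original kernel, $R_T\ge T^{1-o(1)}$.*

The main content is the term $\alpha$. In Exp3, a leading arm is sampled often, so its estimate has small variance. In BDA, the leader's estimate also depends on nearby points. We show that a constant fraction of them can be sampled only through exploration.

Together with Proposition 1(a) below, applied with $\rho=\alpha$, these theorems give an exact answer.

**Corollary 1.** *Let $n\ge2$ and use the corrected kernel. For every $(\mu,\beta)$, the best regret exponent over all $\rho$ is*
$$\min\{1,\ \max\{1-\mu,\,1-\beta,\,\alpha\}\}.$$
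*Its minimum is $\frac{n+2}{n+3}$, attained only at $\mu=\beta=\frac1{n+3}$.*

The last assertion follows from $n(1-\mu)+(1-\beta)+2\alpha=n+2$.

*Remark 1.* For $n=1$, the formula holds whenever $\mu+\beta<1$, and no tuning with $\rho\ge1/2$ beats the exponent $3/4$. We do not determine the regret in the range
$$n=1,\qquad \rho+\mu<1\le\mu+\beta.\tag{1}$$

### 3.3. Dynamic regret

**Corollary 2.** *For either kernel and every tuning outside (1), some loss sequence with $V_T\le5$ forces expected dynamic regret $T^{1-o(1)}$.*

This refutes the dynamic part of the conjecture. It also shows that [6, Proposition 3] does not hold as stated. When $n\mu+\beta<1$, the cause is the known inability of dual averaging to forget [8, 13]. Otherwise the scores need not track the cumulative losses, and we use Theorem 1.

## 4. Matching upper bounds

The following bounds use standard arguments. They show which part of the estimator is responsible for the gap.

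**Proposition 1.** *(a) With the corrected kernel,*
$$R_T=\tilde O\big(T^\rho+T^{1-\mu}+T^{1-\beta}+T^{1+n\mu+\beta-\rho}\big).$$
*(b) Take $\varepsilon_t\equiv0$, $\rho=\frac{n+1}{n+2}$ and $\mu=\frac1{n+2}$, and replace the estimator by*
$$\hat\ell_t(x)=\frac{\ell_t(x_t)\mathbf 1\{x_t\in U_t(x)\}}{q_t(U_t(x))}.$$
*Then $R_T=\tilde O(T^{(n+1)/(n+2)})$.*

Part (a) is the bound of [6, Proposition 2]. Part (b) is the continuous form of the Exp3-SET estimator [1], and Krishnamurthy et al. [12] reach the same rate by another form of smoothing. Thus a cover is not required. The obstruction comes from dividing by the density at the sampled point, rather than by the probability of the ball.

## Appendix A. Conventions and concentration

Throughout, $T$ is large and $\gamma>0$ is an arbitrarily small constant. The constants $c,C$ may depend on $n$, $\gamma$ and the schedules. Durations are rounded to integers. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-k})$ for every $k$. A random loss sequence chosen independently of the learner yields a fixed one by averaging.

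All our hard instances have zero loss before $t_0=\lceil T/2\rceil$ and after their last phase, so $S_{t_0}=0$. Let $\eta,\delta,\varepsilon$ be the parameters at $t_0$, and put $N=\delta^{-n}$. From then on, each schedule is nonincreasing and changes by a factor $1-O(1/T)$ per round. The nonzero values of $K_t$ are of order $N$.

Let $r=1/10$. Let $A$ and $B$ be the balls of radius $r$ around $x_A=(\frac14,\frac12,\dots,\frac12)$ and $x_B=(\frac34,\frac12,\dots,\frac12)$. We write $2A$, $\frac32B$ and so on for concentric dilates.

Define the soft minimum
$$\Phi_\eta(S)=-\eta^{-1}\log\int e^{-\eta S},\qquad \Phi_t=\Phi_{\eta_t}(S_t).$$
Then $q_t=e^{-\eta_t(S_t-\Phi_t)}$. For $\eta'\le\eta$,
$$0\le\Phi_{\eta'}(S)-\Phi_\eta(S)\le(\eta/\eta'-1)\big(\Phi_\eta(S)-\inf S\big).\tag{A.1}$$
The first inequality is Jensen's. For the second, assume $\inf S=0$ and use $e^{-\eta'S}\ge e^{-\eta S}$.

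We use Freedman's inequality [4] in the following form. A martingale starting at zero, with increments bounded by $b$ and predictable variation at most $v$, ever reaches absolute value $y$ with probability at most $2\exp(-y^2/(2v+2by))$.

**Lemma A.1.** *There is a partition of $\mathcal K$ into polynomially many equal cubes, called pixels, with the following property. Let $\theta\in(0,1]$, and let $f_t:\mathcal K\to[0,a]$, $t\ge t_0$, be deterministic and nonzero in at most $m$ rounds. Put*
$$\hat f_t(x)=K_t(x_t,x)\frac{f_t(x_t)}{p_t(x_t)},\qquad\bar f_t(x)=\int K_t(z,x)f_t(z)\,dz.$$
*W.o.p., for every $t$ such that $p_s\ge\theta$ for all $t_0\le s<t$,*
$$\Big\|\sum_{s<t}(\hat f_s-\bar f_s)\Big\|_\infty\le a\Big(\sqrt{mN/\theta}+N/\theta\Big)\log^2T,$$
*and $\sum_{s<t}\hat f_s$ oscillates by at most $a(N/\theta)\log^2T$ on each pixel.*

*Proof.* Let $K_s^+(z)$ and $K_s^-(z)$ be the supremum and infimum of $K_s(z,\cdot)$ over a pixel. Polynomially small pixels ensure $\int(K_s^+-K_s^-)\le1/T$. Stop when the bound $p_s\ge\theta$ first fails.

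The variables $K_s^\pm(x_s)f_s(x_s)/p_s(x_s)$ bracket $\hat f_s$ on the pixel. They are at most $CaN/\theta$ and have conditional second moments at most $Ca^2N/\theta$. Their differences have total conditional mean at most $a$ and total conditional second moment at most $Ca^2N/\theta$. Apply Freedman's inequality to both brackets and to their difference, and take a union bound over pixels. ∎

**Corollary A.2.** *Suppose that $\beta<\infty$ and that all losses are at most $a$. Put $E_a=(aN/\varepsilon+1/\eta)\log^3T$. W.o.p., for all $t\ge t_0$ and $\eta'\in[\eta_T,\eta]$,*
$$\inf S_t\le\Phi_{\eta'}(S_t)\le\inf S_t+E_a.$$
*Consequently, $q_t(x)\le e^{-c\log^3T}$ wherever $S_t(x)\ge\inf S_t+2E_a$.*

*Proof.* Apply Lemma A.1 with $\theta=\varepsilon_T$. Restrict the integral defining $\Phi_{\eta'}$ to a pixel on which $S_t$ has the smallest infimum. ∎

## Appendix B. Derivations without exploration

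In this appendix, all phases end by round $t_0+O(T^{1-\gamma})$. The schedules therefore stay within a factor $1-O(T^{-\gamma})$ of their values at $t_0$.

### B.1. Frozen strategies

We first identify states from which BDA cannot move, whatever the losses. Put
$$Y_t=\int e^{-\eta S_t},\qquad\tilde q_t=\frac{e^{-\eta S_t}}{Y_t},\qquad\Gamma_t=\iint_{|x-z|\le\delta_t}\tilde q_t(x)\min\{\tilde q_t(z)+\varepsilon,\ \eta N\}\,dx\,dz.$$
Fix a constant $C_0$ and suppose that $Y_t\ge T^{-C_0}$. Where $\eta S_t\le\log^2T$, we have $e^{-\eta_tS_t}=(1+o(1))e^{-\eta S_t}$. Elsewhere both quantities are superpolynomially small. Hence
$$c(\tilde q_t+\varepsilon)\le p_t\le C(\tilde q_t+\varepsilon)+T^{-2}.\tag{B.1}$$
Writing $\mathbb E_t$ for expectation given the past, we have
$$\mathbb E_t[1-Y_{t+1}/Y_t]=\iint\tilde q_t(x)p_t(z)\big(1-e^{-\eta K_t(z,x)\ell_t(z)/p_t(z)}\big)\,dx\,dz.$$
Since $p(1-e^{-y/p})\asymp\min\{p,y\}$, it follows that
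$$\mathbb E_t[1-Y_{t+1}/Y_t]\ \begin{cases}\le C\Gamma_t+CT^{-2}&\text{for every loss},\\ \ge c\Gamma_t&\text{if }\ell_t\equiv1.\end{cases}\tag{B.2}$$

**Lemma B.1.** *Let $t^*$ be a deterministic round, and suppose that each earlier loss is minimized at every point of $\partial\mathcal K$. Suppose that, with probability at least $c$, we have $Y_{t^*}\ge T^{-C}$ and $\Gamma_{t^*}\le1/D$, where $D\le T^{1-\gamma}$ and $D\to\infty$. Then one further phase with a fixed loss forces regret $\Omega(D)$.*

*Proof.* Toss a fair coin, and use the loss $x^{(1)}$ or $1-x^{(1)}$ for $c'D$ rounds. In either case some boundary point minimizes every loss, so every round has nonnegative regret.

Condition on a history in the stated event. The weights $e^{-\eta S_t}$ decrease pointwise. While $Y_t\ge0.9Y_{t^*}$, we therefore have $\tilde q_t\le2\tilde q_{t^*}$ and $\Gamma_t\le4/D$. By (B.2), optional stopping and Markov's inequality, this lasts for the whole phase with probability at least $1/2$ if $c'$ is small.

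In that case, $\tilde q_t(E)\ge\tilde q_{t^*}(E)-0.1$ for every measurable set $E$. One of the halves $\{x^{(1)}\le\frac12\}$ and $\{x^{(1)}\ge\frac12\}$ has $\tilde q_{t^*}$-mass at least $\frac12$. With probability $\frac12$, the chosen loss is at least $\frac12$ on that half. By (B.1), each round then costs at least a constant. ∎

At $t^*=t_0$ we have $\Gamma_{t^*}\le C\min\{\eta,1/N\}$. So, for every tuning and either kernel,
$$R_T\ge c\min\{T^{1-\gamma},\ \max\{1/\eta,N\}\}.\tag{B.3}$$

### B.2. Two configurations of balls

**Lemma B.2.** *(a) There are points $v_0,\dots,v_k\in\mathbb R^n$, at pairwise distances greater than $1$, whose open unit balls cover $\{0<|x|<1+1/n\}$. The points $v_0,\dots,v_n$ form a regular simplex on the unit sphere, and the others have norm $1+1/n$.*

*(b) For some $\iota>0$, there is a set $P\subset\mathbb R^n$ with pairwise distances at least $1+3\iota$ and covering radius at most $1-3\iota$.*

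*Proof.* (a) Put $b=1+1/n$. Extend the simplex by a maximal family of points of norm $b$, keeping all distances greater than $1$. Fix a unit vector $\omega$. Some simplex vertex has $\omega\cdot v_i\ge1/n$, and its ball covers $u\omega$ for $0<u<2/n$.

By maximality, $|b\omega-v_j|\le1$ for some $j$. The monic quadratic $u\mapsto|u\omega-v_j|^2-1$ then has a root at least $b$. The product of its roots lies in $[0,b^2-1]$, so it is negative on $(b-1/b,\,b)$. Finally, $b-1/b<2/n$.

(b) On the torus $\mathbb R^n/\mathbb Z^n$, choose points successively, each as far as possible from its predecessors. Let $d_j$ be the distance achieved by the $j$-th point. These distances are positive and nonincreasing, and tend to zero. Hence $d_{j+1}<d_j<1$ for some $j$. The first $j$ points lift to a set with separation at least $d_j$ and covering radius $d_{j+1}$. Divide this set by $(d_j+d_{j+1})/2$. ∎

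### B.3. Building a trap

Assume now that $n\mu+\beta\ge1$, so $\varepsilon\le CN/T$. By (B.3), we may assume that $\rho,n\mu<1$, and we take $\gamma$ small enough that $\rho,n\mu<1-2\gamma$. Set
$$H=T^{1-2\gamma},\qquad\theta=N/H,\qquad h=1/N.$$
Then $\theta$ is polynomially small, $\eta H$ is polynomially large, and $\varepsilon=o(\theta)$.

**Phase 1.** Fix a Lipschitz function $\psi:\mathcal K\to[0,1]$ that equals $1$ on $2A\cup2B$ and vanishes near $\partial\mathcal K$. For $m=T^{1-\gamma}$ rounds, use the loss $a\psi$, where $a=\log(1/\theta)/(\eta m)=o(1)$.

Apply Lemma A.1 with the density bound $\theta/2$. The resulting error in $\eta S_t$ is $O(\sqrt{H/m}\log^3T)=o(1)$. Thus, if the density bound has held so far, then $\eta S_t\le\log(1/\theta)+o(1)$, and the bound holds again. By induction, w.o.p. the phase ends with
$$\eta S=\log(1/\theta)+o(1)\quad\text{on }\tfrac32A\cup\tfrac32B.$$
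We condition on this event.

As long as the losses vanish near the boundary, $c\le\int e^{-\eta_tS_t}\le1$. On $\frac32A\cup\frac32B$, we then have
$$p_t\le C_1\theta\ \text{ everywhere},\qquad p_t\ge\theta/2\ \text{ wherever the score is unchanged since Phase 1}.\tag{B.4}$$

**Phase 2.** For $H$ rounds, use the loss $(r-\operatorname{dist}(x,B))_+$.

Call $o\in B$ a *trap* if $\mathbb B(o,2\delta)\subset B$ and
$$S\le C\eta^{-1}\log T\ \text{ on }I=\{|x-o|<h\delta\},$$
$$S\ge cH\ \text{ on }J=\{16nh\delta\le|x-o|\le(1+h)\delta\}.$$

**Lemma B.3.** *With probability at least $c$, there is a trap at the end of Phase 2.*

*Proof.* We generate the actions in $B$ by thinning. In each round, independently and with probability $C_1\theta\lambda(B)$, draw a proposal $(z,y)$ uniformly from $B\times[0,C_1\theta]$. Play $z$ if $y\le p_t(z)$. If nothing is accepted, draw from $p_t$ conditioned on $\mathcal K\setminus B$. By (B.4), this gives the correct law.

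Place $\Theta(N)$ disjoint balls of radius $4\delta$, called cells, inside $B$. Within a cell, use coordinates centered at its center and divided by $\delta$. Fix a small constant $\kappa>0$.

Call the cell *good* if it receives exactly $k+1$ proposals, all with $y\le\theta/2$, and the following conditions hold. Here $z_0,\dots,z_k$ are the positions in chronological order, and $d_i=1-o(1)$ are the rescaled kernel radii at the corresponding times.

- For $i\ge1$, we require $|z_i-v_i|\le\kappa$.
- Since $v_1,\dots,v_n$ are linearly independent, the implicit function theorem gives a point $o=O(\kappa)$ with $|z_i-o|=d_i+h$ for $1\le i\le n$. We require $d_0+h\le|z_0-o|\le d_0+2h$ and $|z_0-o-v_0|\le\kappa$.

For given times, these configurations have volume $\Theta(h)$. A cell receives a proposal with probability $\Theta(1/H)$ per round, so it is good with probability $\Theta(h)=\Theta(1/N)$. Summing in the same way over $2k+2$ distinct times, two given cells are both good with probability $O(1/N^2)$. By the second moment method, some cell is good with probability at least $c$.

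In a good cell, the unit balls around the $z_i$ lie in the cell, and none contains another $z_j$. By (B.4), all the proposals are accepted. Each raises the score on its kernel ball by at least $cN/\theta=cH$. None of these balls meets $I$.

It remains to show that they cover $J$. Let $x=o+u\omega$ with $|\omega|=1$. For $\frac1{2n}\le u\le1+\frac1{2n}$, this follows from Lemma B.2(a) and compactness, once $\kappa$ is small.

For $u\le\frac1{2n}$, put $\omega_i=(z_i-o)/|z_i-o|$. Some $i\le n$ has $\omega\cdot\omega_i\ge\frac1{2n}$, so
$$|x-o-d_i\omega_i|^2\le d_i^2-\frac{d_iu}n+u^2\le d_i^2-\frac u{4n}.$$
Therefore $|x-z_i|\le d_i-\frac u{8n}+2h$. This is at most $d_i$ when $u\ge16nh$. ∎

**Lemma B.4.** *Suppose that there is a trap, and let $D\le H$. Under any loss sequence, with probability at least $1/2$, the next $D$ rounds all satisfy*
$$\Phi_\eta(S_t)\le\Phi_t\le C\big(DN^{-n}+\eta^{-1}\log T\big).$$

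*Proof.* The score on $I$ is affected only by samples in $J$ or in the core $\mathbb B(o,16nh\delta)$. Core samples raise it by at most
$$\sum_tCN\,\frac{\mathbf 1\{x_t\in\text{core}\}}{p_t(x_t)}.$$
This sum has expectation $O(DN(h\delta)^n)=O(DN^{-n})$. It is therefore $O(DN^{-n})$ with probability at least $3/4$.

Until this bound fails or $J$ is sampled, integrating over $I$ gives the claimed bound on $\Phi_t$. That bound is $o(H)$, so $q_t\le e^{-c\eta H}$ on $J$. Each such round thus samples $J$ with probability at most $C\varepsilon/N+e^{-c\eta H}=O(1/T)$. Over $D$ rounds, the total is $o(1)$. ∎

### B.4. Proof of Theorem 1

We continue the construction in two ways.

**First continuation.** Let $D=\min\{H,N^n/\eta\}$, and consider $D$ rounds of the constant loss $1$. By Lemmas B.3 and B.4, there is a constant $C_0$ such that, with probability at least $c$, we have $Y_t\ge T^{-C_0}$ throughout. On every trajectory,
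$$\sum_t(1-Y_{t+1}/Y_t)\,\mathbf 1\{Y_t\ge T^{-C_0}\}\le C_0\log T+1.$$
By (B.2), some deterministic round $t^*$ in this phase satisfies
$$\mathbb E\big[\Gamma_{t^*}\mathbf 1\{Y_{t^*}\ge T^{-C_0}\}\big]\le\frac{C\log T}D.$$
End the phase at $t^*$. Markov's inequality and Lemma B.1 give
$$R_T\ge c\min\{H,N^n/\eta\}/\log T.\tag{B.5}$$

**Second continuation.** Suppose that $\rho+(n+1)\mu<1$. Put $G=\delta H/N$, and take $\gamma$ small enough that $\eta G$ is polynomially large. We raise the score on all of $A$ to order $G$.

Take $P$ and $\iota$ from Lemma B.2(b). For each $y\in\delta P$ within distance $\delta$ of $A$, form the tent $(\iota\delta-|x-y|)_+$. Use the sum of these $O(N)$ tents as the loss for $H\log^2T$ rounds. This leaves the trap unchanged.

Different supports are more than $\delta$ apart. By (B.4), $p_t\asymp\theta$ on each support until it is first sampled, so w.o.p. every support is sampled. Its first sample has loss below $c'\delta/N$ with probability $O(c'/N)$. For small $c'$, with probability at least $3/4$ there is no such first sample. The kernel balls of the first samples cover $A$, and so $S\ge cG$ on $A$.

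Choose a point $x^*$ within $\delta$ of $x_A$ at which all the tents vanish. Use the loss $\min\{1,|x-x^*|\}$ for $D=\min\{H,c''GN^n\}$ rounds. For small $c''$, Lemma B.4 shows that, with constant probability, $S_t-\Phi_t\ge cG$ on $A$ throughout.

On this event $p_t(A)=o(1)$, so the learner's expected loss is $\Omega(D)$. The comparator $x^*$ pays only in Phase 1, for a total of $O(\eta^{-1}\log T)=o(D)$. Hence
$$R_T\ge cH\min\{1,\ \delta^{\,n+1-n^2}\}.\tag{B.6}$$

**Conclusion.** For $n\ge2$ we have $n^2\ge n+1$. Use (B.5) if $\rho+n^2\mu\ge1$, and (B.6) otherwise. For $n=1$, (B.5) gives the exponent $\min\{1,\rho+\mu\}$, and (B.6) gives $1-\mu$ whenever that is larger. Each instance has four phases, and hence at most five changes. Letting $\gamma\downarrow0$ completes the proof. ∎

## Appendix C. Derivations with exploration

In this appendix $\alpha<1$. Put $\sigma=\sqrt{TN/\varepsilon}\asymp T^\alpha$, and note that $N/\varepsilon\asymp T^{2\alpha-1}$ is polynomially smaller than $\sigma$.

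**Proposition C.1.** *With the corrected kernel, if $\max\{\rho,1-\mu,1-\beta\}<\alpha<1$, then $R_T\ge T^{\alpha-o(1)}$.*

The proof occupies the next four subsections.

### C.1. The instance

Let $L=\log T$ and
$$a=T^{-2\gamma},\quad\tau=T/10,\quad m=aT,\quad\tau'=T/L^8,\quad\sigma_1=\sqrt a\,\sigma,\quad\sigma_2=\sigma_1/L^4.$$
Define
$$\varphi(x)=\min\{r,(x^{(1)}-0.45)_+\},\qquad g(x)=\min\{r,|x-x_A|,|x-x_B|\}.$$
Then $\varphi=0$ on $2A$ and $\varphi=r$ on $2B$. Draw $\xi$ uniformly from $[-\sigma_1L^3,\sigma_1L^3]$, and draw independent Bernoulli$(a)$ variables $\zeta_t$. The five phases are as follows, with Phase $i$ starting at round $t_i$.

| Phase | Duration | Loss |
|---|---|---|
| 1 | $\tau$ | $a(\varphi+g)$ |
| 2 | $m$ | $\varphi$ |
| 3 | $\tau$ | $\tau^{-1}(a\tau+m+\xi)(r-\varphi)$ |
| 4 | $\tau'$ | $a(r-\varphi)+\zeta_t\varphi$ |
| 5 | $\tau$ | $a\varphi$ |

Call the losses of Phase 2 and the terms $\zeta_t\varphi$ *bursts*. Call a quantity *negligible* if it is $O(T^{\alpha-3\gamma/2})$, and write $\approx$ for equality up to negligible terms. For small $\gamma$, the quantities $E_1$, $\delta T$, $\varepsilon T$ and $a\sigma L^2$ are negligible, and $\sigma_1L^3=o(a\tau)$.

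W.o.p., Phase 4 has at most $2a\tau'$ bursts. Applying Lemma A.1 conditionally on $(\xi,\zeta)$, we obtain the following facts w.o.p., uniformly in space and time:

- The non-burst part of the score equals its true cumulative loss up to a negligible error.
- The bursts contribute nothing to the score on $A$.
- Elsewhere, the bursts have error $O(\sigma_1L^2)$ from Phase 2 and $O(\sigma_2L^2)$ from Phase 4.

All scores are polynomially bounded, so the exceptional events contribute $o(1)$ to the expectations below.

### C.2. Reduction to Jensen gaps

Define
$$\Delta_t=\langle q_t,\hat\ell_t\rangle-\Phi_{\eta_t}(S_{t+1})+\Phi_{\eta_t}(S_t),$$
which is nonnegative by Jensen's inequality.

After Phase 5, the cumulative loss of $x$ exceeds that of $x_A$ by
$$a\tau g(x)+\Big(a\tau-\xi+\sum_{\text{Phase 4}}(\zeta_t-a)\Big)\varphi(x).$$
This is nonnegative on $A$. Off $A$ we have $g+\varphi\ge r$, so w.o.p. it is at least $ra\tau/2$, which exceeds the burst error. Thus, up to negligible terms, the final soft minimum is at least the loss of $x_A$.

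Next, $\mathbb E\ell_t(x_t)\ge\mathbb E\langle q_t,\hat\ell_t\rangle-\delta-\varepsilon$. By (A.1) and Corollary A.2, the changes of learning rate alter the soft minimum by $O(E_1)$ in total. Telescoping gives
$$R_T\ge\mathbb E\sum_t\Delta_t-O(T^{\alpha-3\gamma/2}).\tag{C.1}$$
It remains to find a large Jensen gap in Phase 4.

### C.3. The neighborhood of the leader

Generate each action by first deciding, with probability $\varepsilon_t$, to *explore* at an independent uniform point. After Phase 1, the score on $\frac32B$ exceeds that at $x_A$ by at least $ra\tau/2$. By Corollary A.2, $q_t$ is superpolynomially small there throughout Phase 2.

So, w.o.p., Phase 2 contributes $W+o(1)$ to the score on $\frac54B$, where
$$W(x)=\sum_{\text{Phase 2}}\mathbf 1\{t\text{ explores},\ |x_t-x|\le\delta_t\}\,b_t,\qquad b_t=\frac r{\varepsilon_t\lambda(\mathbb B(0,\delta_t))}.$$
The summands are independent.

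Put $F=a\tau g+W-rm$ and $s_0=r(a\tau+m)$. Let $X$ minimize $F$ over the centers of the pixels meeting $B$, with ties broken in a fixed order. W.o.p., we have $|F(X)|\le C\sigma_1L^2$ and
$$S_{t_4}\approx s_0+F\ \text{ on }\tfrac54B,\qquad S_{t_4}(x_A)\approx s_0+r\xi,\qquad\inf S_{t_4}\approx s_0+\min\{F(X),r\xi\}.\tag{C.2}$$
The last relation uses the oscillation bound on pixels, and the fact that $g=r$ outside $A\cup B$.

**Lemma C.2.** *With probability at least $1/10$, the set*
$$\mathcal D=\{z:\ \delta_T/2\le|z-X|\le\delta_T,\ \ W(z)\ge W(X)+c\sigma_1\}$$
*fills at least a tenth of this annulus.*

*Proof.* Fix a candidate center $x$ and a point $z$ in its annulus. Assign types to the rounds of Phase 2:

- type $+1$ if the round explores in $\mathbb B(z,\delta_t)\setminus\mathbb B(x,\delta_t)$;
- type $-1$ if it explores in $\mathbb B(x,\delta_t)\setminus\mathbb B(z,\delta_t)$;
- type $0$ if it does not explore.

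Condition on which rounds have no type, and on their samples. For every other round, draw in advance one potential sample for each of the types $\pm1$, and condition on these too. The types $\chi_t$ remain independent, and
$$W(z)-W(x)=\sum_t\chi_tb_t.$$

The event $\{X=x\}$ is increasing in each $\chi_t$. Indeed, changing $-1$ to $0$ lowers $F(x)$ by $b_t$, and lowers every other value by at most $b_t$. Changing $0$ to $+1$ leaves $F(x)$ fixed and lowers nothing.

Harris's inequality [5] states that increasing events of independent real random variables are positively correlated. It applies to $\{X=x\}$ and $\{\sum_t\chi_tb_t\ge c\sigma_1\}$.

W.o.p., at least half of the rounds have a type. The sum is then symmetric, has variance $\Theta(\sigma_1^2)$, and has summands of size $O(N/\varepsilon)=o(\sigma_1)$. By the Berry–Esseen theorem, it exceeds $c\sigma_1$ with probability at least $1/4$. Hence
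$$\mathbb P\big(X=x,\ W(z)\ge W(x)+c\sigma_1\big)\ge\tfrac14\mathbb P(X=x),$$
up to a superpolynomially small error.

Average over $z$ and sum over $x$. The expected fraction of the annulus filled by $\mathcal D$ is at least $1/5$, which implies the lemma. ∎

### C.4. The Jensen gap in Phase 4

Let $\mathcal E$ be the event that the conclusion of Lemma C.2 holds and that $|r\xi-F(X)|\le\sigma_1/L^5$. It is determined before Phase 4. Since $\xi$ is independent of $W$, we have $\mathbb P(\mathcal E)\ge cL^{-8}$.

The losses in Phase 4 are constant in space on $2B$, and their estimation error is $o(\sigma_1)$. So, w.o.p., the score on $\mathcal D$ stays at least $c\sigma_1$ above the score at $X$. By Corollary A.2, $p_t\le2\varepsilon_t$ on $\mathcal D$ throughout the phase.

Now reveal each $\zeta_t$ only in round $t$. The conditional mean loss in Phase 4 is the constant $ar$. Therefore
$$M=S_{t_5}(X)-S_{t_4}(X)-ar\tau'$$
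is a sum of martingale differences. They are $O(N/\varepsilon)=o(\sigma_2)$, with conditional variances
$$ar^2\int\frac{K_t(z,X)^2}{p_t(z)}\,dz-a^2r^2.$$
These variances are always at most $CaN/\varepsilon$. On $\mathcal E$, integrating over $\mathcal D$ shows that w.o.p. they are at least $caN/\varepsilon$.

Thus $\mathbb E[M^2\mid\mathcal E]\ge c\sigma_2^2$, and Freedman's inequality gives $\mathbb E[M^4\mid\mathcal E]\le C\sigma_2^4$. By Hölder's inequality, $\mathbb E[|M|\mid\mathcal E]\ge c\sigma_2$. Since $M$ is centered, its negative part also satisfies $\mathbb E[M_-\mid\mathcal E]\ge c\sigma_2$.

By (C.2) and Corollary A.2, w.o.p. on $\mathcal E$,
$$\Phi_{t_4}\ge s_0+r\xi-o(\sigma_2),$$
$$\Phi_{t_5}\le\min\{S_{t_5}(x_A),S_{t_5}(X)\}+E_1\le s_0+r\xi+ar\tau'-M_-+o(\sigma_2).$$
Using the first inequality of (A.1), we obtain
$$\mathbb E\Big[\sum_{\text{Phase 4}}\Delta_t\ \Big|\ \mathcal E\Big]\ge ar\tau'+\mathbb E[\Phi_{t_4}-\Phi_{t_5}\mid\mathcal E]\ge c\sigma_2.$$
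All the gaps are nonnegative, so (C.1) gives $R_T\ge cT^{\alpha-\gamma}/L^{12}$. This proves Proposition C.1. ∎

### C.5. Proof of Theorem 2

The bound (B.3) gives the exponent $\min\{1,\rho\}$, so assume that $\rho<1$. The loss $x^{(1)}$ gives the exponent $1-\beta$, through exploration alone.

*Corrected kernel.* By Proposition C.1, it suffices to obtain the exponent $1-\mu$ when $1-\mu>\rho$. Put $d=\delta_T/4$, and from round $t_0$ onward use
$$\ell(x)=\min\{d,\ |x-x_A|,\ d/2+\operatorname{dist}(x,B)\}.$$
Its kernel average is at least $3d/4$ on $A$, and equals $d/2$ at $x_B$. Both $E_d$ and the error in Lemma A.1 are $o(dT)$. So, w.o.p., $p_t(A)=o(1)$ for $t\ge3T/4$. The loss is at least $d/2$ off $A$ and is zero at $x_A$, which gives regret $\Omega(\delta T)$.

*Original kernel.* At the corner $0$, the integral
$$\int K_t(z,0)\,dz=\int_{U_t(0)}\frac{dz}{\lambda(U_t(z))}$$
is a constant $b<1$, by scaling and because $\lambda(U_t(z))>\lambda(U_t(0))$ for almost every $z\in U_t(0)$. Let $\bar x$ be the center of the cube. Use the loss $\frac12+\kappa|x-\bar x|$, with $\kappa>0$ small.

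The estimator's mean is at most $\frac12-c$ at the corner. It is at least $\frac12$ at every point farther than $2\delta$ from the boundary. By Lemma A.1 and Corollary A.2, for $t\ge3T/4$ the learner plays within $2\delta$ of the boundary with probability $1-o(1)$. Its regret against $\bar x$ is $\Omega(T)$. ∎

## Appendix D. Remaining derivations

*Proof of Corollary 2.* Dynamic regret is at least static regret. The instances already constructed therefore settle the cases $n\mu+\beta\ge1$, $\rho\ge1$, and the original kernel.

In the remaining case, use the loss $x^{(1)}$ from $t_0$ to $0.9T$, and $1-x^{(1)}$ afterward. By Lemma A.1, w.o.p. the score in the last period is $s_t+c_tx^{(1)}+o(T)$, where $s_t$ does not depend on $x$ and $c_t\ge T/4$. By Corollary A.2, the learner stays near $\{x^{(1)}=0\}$. It pays $1-o(1)$ per round while the minimum loss is zero. ∎

*Proof of Proposition 1.* The estimates are nonnegative, so $e^{-u}\le1-u+u^2/2$ gives $\Delta_t\le\frac{\eta_t}2\langle q_t,\hat\ell_t^2\rangle$. Let $Q\subset\mathcal K$ be a cube of side $1/T$ containing the comparator. By (A.1) and Jensen's inequality,
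$$\sum_t\langle q_t,\hat\ell_t\rangle\le\frac1{\lambda(Q)}\int_QS_{T+1}+\frac{n\log T}{\eta_T}+\sum_t\frac{\eta_t}2\langle q_t,\hat\ell_t^2\rangle.$$
For both estimators, $\mathbb E_t\hat\ell_t(x)$ is an average of $\ell_t$ over $U_t(x)$, so the bias is at most $\delta_t$. Exploration costs at most $\sum_t\varepsilon_t$.

In case (a), $\mathbb E_t\hat\ell_t(x)^2\le C\delta_t^{-n}/\varepsilon_t$. In case (b), partition $\mathcal K$ into $O(\delta_t^{-n})$ cubes of diameter at most $\delta_t$. Each cube contributes at most $1$ to the integral in
$$\mathbb E_t\langle q_t,\hat\ell_t^2\rangle\le\int\frac{q_t(x)}{q_t(U_t(x))}\,dx\le C\delta_t^{-n}.$$
Summing over $t$ proves both bounds. ∎
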